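\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cp}{cp}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\vol}{vol}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title[The critical R\'enyi order for a linear code]{The critical R\'enyi
order of a function determined up to a diagonal map from a linear code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f\colon\Fq^n\to\Fq^n$ be any function and let $A$ be uniform on
$\Fq^n$. Shany and Zamir proved that the collision probability of
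$f(A)+(k_1A_1,\ldots,k_nA_n)$, averaged over all $k\in\Fq^n$, is within a
factor $2^n$ of that of the uniform distribution. We determine how much of
this survives when $k$ ranges only over a linear code $C$ with no
identically zero coordinate. Let $\rho$ be the least rate of a projection
of $C$ onto a nonempty set of coordinates. The average collision probability
of order $\alpha>1$ stays within a factor independent of $q$ and $f$ of its
uniform value exactly when $\alpha\le1+\rho$. For an MDS code of dimension
$d$ the critical order is $1+d/n$, and no set of $q^d$ diagonal maps does
better. The proof is an endpoint Kakeya maximal inequality for a family of
$d$-flats with only $q^n$ directions.
\end{abstract}

\maketitle

\section{Introduction}

Let $f\colon\Fq^n\to\Fq^n$ be a function, let $A$ be uniform on $\Fq^n$, and
for $k\in\Fq^n$ put
$$
g_k(x):=f(x)+k\odot x,\qquad k\odot x:=(k_1x_1,\ldots,k_nx_n).
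$$
Shany and Zamir \cite{SZ} showed that, whatever $f$ is, the R\'enyi entropy
of order $2$ of $g_k(A)$ is on average at most $n$ bits short of the maximum.
Their average is over all $q^n$ values of $k$, so that choosing $k$ costs as
much randomness as there is in $A$. Can fewer values of $k$ be used? More
specifically, which R\'enyi entropies remain nearly maximal when $k$ is drawn
from a given linear code?

For $\alpha>1$, the {\it collision probability of order $\alpha$} of a
finitely valued random variable $Z$ is
$\cp_\alpha(Z):=\sum_z\Pr(Z=z)^\alpha$. Its {\it R\'enyi entropy}
is\footnote{Logarithms are to the base $2$. We write $[n]:=\{1,\ldots,n\}$
and $\N:=\{0,1,\ldots\}$, and $\E_v$ denotes the average over $v$.}
$H_\alpha(Z):=-\log(\cp_\alpha(Z))/(\alpha-1)$, which never exceeds the
Shannon entropy. For a nonempty set $C\subseteq\Fq^n$, define the {\it loss}
$\Lambda_\alpha(C)$ to be the least $\Lambda$ such that
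\begin{equation}\label{eq:loss}
\frac1{|C|}\sum_{k\in C}\cp_\alpha(g_k(A))\le
\left(\frac{2^\Lambda}{q^n}\right)^{\alpha-1}\qquad\text{for all }f.
\end{equation}
By Jensen's inequality, (\ref{eq:loss}) implies
\begin{equation}\label{eq:avg}
\frac1{|C|}\sum_{k\in C}H_\alpha(g_k(A))\ge\log(q^n)-\Lambda.
\end{equation}
By Markov's inequality, it also implies that
$H_\alpha(g_k(A))\ge\log(q^n)-\Lambda-s$ for all but a fraction
$2^{-(\alpha-1)s}$ of the $k\in C$. In this notation, Theorem 2 of \cite{SZ}
reads $\Lambda_2(\Fq^n)=n\log(2-1/q)$.

The opposite extreme, $k_1=\cdots=k_n$, belongs to the theory of mergers and
Kakeya sets \cite{DKSS}. For this code, the Kakeya maximal inequality of
Ellenberg, Oberlin and Tao \cite{EOT} shows by duality that
$\Lambda_{1+1/n}$ is bounded independently of $q$. Dhar
\cite[Theorem 1.10]{Dh} proved that inequality with a constant that is sharp
up to a factor of $2$, and noted that the argument of Bukh and Chao \cite{BC}
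can be used to remove this factor. A code of dimension $d$ leads to
$d$-flats in $\Fq^{d+n}$ instead of lines. Ellenberg and Erman \cite{EE}, and
then Dhar, Dvir and Lund \cite{DDL}, showed that a set having $s$ points on
some $d$-flat in {\it every} direction has at least $c\,s^{(n+d)/d}$ points,
with $c>0$ independent of $q$. There are also bounds in terms of the fraction
of directions available (see \cite[Sec.~3.3]{LZ}). Our problem, however,
supplies only $q^n$ of the roughly $q^{nd}$ directions.

Throughout, a {\it code} is a linear subspace $C\subseteq\Fq^n$ on which no
coordinate vanishes identically. For $T\subseteq[n]$, let $r(T)$ be the
dimension of the projection of $C$ onto the coordinates in $T$, and put
$$
\rho(C):=\min_{\emptyset\ne T\subseteq[n]}\frac{r(T)}{|T|}.
$$
Our main result is that this number determines the critical order.

\begin{theorem}\label{thm:main}
Let $C\subseteq\Fq^n$ be a code, and let $\rho=\rho(C)$.
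\begin{enumerate}
\item[(a)] If $\alpha=1+(1-\eps)\rho$ with $0<\eps<1$, then
$\Lambda_\alpha(C)\le2n\log(17/\eps)$.
\item[(b)] If $\alpha=1+\rho$, then $\Lambda_\alpha(C)\le2n\log(3n)$.
\item[(c)] If $\alpha>1+\rho$, then
$\Lambda_\alpha(C)\ge\big(1-\frac{\rho}{\alpha-1}\big)\log q$.
\end{enumerate}
\end{theorem}

Thus, along any sequence of codes with fixed $n$ and $\rho$ and with
$q\to\infty$, the loss is bounded if and only if $\alpha\le1+\rho$. Among
codes of dimension $d$, the largest possible value $\rho=d/n$ is attained by
the MDS codes, for which $r(T)=\min(|T|,d)$. Reed--Solomon codes are examples
whenever $q\ge n$. If the rate is bounded away from $1$, these codes lose
only $O(n)$ bits even at the critical order. Moreover, nonlinear sets cannot
have a higher critical order.

\begin{theorem}\label{thm:mds}
If $C\subseteq\Fq^n$ is an MDS code of dimension $d$, where $1\le d<n$, then
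$$
\Lambda_{1+d/n}(C)\le n\log\left(2-\frac1q\right)
+n\log\left(\frac{e}{1-d/n}\right).
$$
On the other hand, for every nonempty set $C\subseteq\Fq^n$ and every
$\alpha>1$,
$$
\Lambda_\alpha(C)\ge\log(q^n)-\frac{\log|C|}{\alpha-1}.
$$
\end{theorem}

So for fixed $n$ and $d$ and growing $q$, the number of diagonal maps needed
for a bounded loss at order $1+d/n$ is $q^d$, up to a constant factor.

At a possibly lower order, the constant of \cite{SZ} holds unchanged. Call
$F\subseteq[n]$ {\it closed} if $r(F\cup\{i\})>r(F)$ for all $i\notin F$.

\begin{theorem}\label{thm:chain}
Let $C\subseteq\Fq^n$ be a code of dimension $d$. Suppose that there are
closed sets $\emptyset=F_0\subset F_1\subset\cdots\subset F_d=[n]$ with
$r(F_j)=j$ and $|F_j\setminus F_{j-1}|\le t$ for all $j\ge1$. Then
$$
\Lambda_{1+1/t}(C)\le n\log\left(2-\frac1q\right).
$$
Equality holds if $C$ is a direct sum of repetition codes of length $t$.
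\end{theorem}

Every code has such a chain with $t=n-d+1$, so the bound of \cite{SZ} on the
average Shannon entropy is valid for every code. The case $t=1$ is their
Theorem 2. Theorem \ref{thm:chain} is obtained by iterating the inequality
for lines, in the sharp form anticipated in \cite{Dh}, and we include it
because our argument gives it at no extra cost. This iteration does not yield
Theorems \ref{thm:main} and \ref{thm:mds}. For the code $k_1+k_2+k_3=0$ it
reaches order $3/2$, whereas the critical order is $5/3$. For an MDS code of
length $2d$ and dimension $d$ it reaches $1+1/(d+1)$, whereas the critical
order is $3/2$.

The lower bounds above concern (\ref{eq:loss}), which can fail because of a
few bad values of $k$. If there are enough spare coordinates, all values of
$k$ can be made bad at once.

\begin{proposition}\label{prop:all}
Let $C\subseteq\Fq^n$ be a code, and let $T\subseteq[n]$ be a nonempty set
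with $|T|+r(T)\le n$. Then there is an $f$ such that for all $k\in C$ and all
$\alpha>1$,
$$
H_\alpha(g_k(A))\le\log(q^n)-\left(|T|-\frac{r(T)}{\alpha-1}\right)\log q.
$$
\end{proposition}

If such a $T$ attains the minimum defining $\rho(C)$, then $1+\rho(C)$ is the
critical order for (\ref{eq:avg}) as well. This happens for $C=\Fq^n$ with
$n\ge2$, and for the direct sum of any code with itself.

The proof of the upper bounds uses the method of multiplicities \cite{DKSS}.
As in \cite{EOT,Dh}, the multiplicities vary from point to point, and as in
\cite{EE}, we pass to ideals of top-degree forms. The induction in
Section~\ref{sec:upper} splits the code at a critical set, as is done for
Brascamp--Lieb inequalities in \cite{BCCT}. The steps specific to diagonal
maps are Lemmas \ref{lem:interp}, \ref{lem:colength} and \ref{lem:theta}.

\section{Reduction to a maximal inequality}

We shall need to add generic coordinates to a code, so we work over the
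algebraic closure $\Fb$ of $\Fq$. Let $V:=\Fq^d$ and
$R:=\Fb[u_1,\ldots,u_d]$. A {\it system} is a list
$\ell=(\ell_1,\ldots,\ell_n)$ of nonzero linear forms in $R$ that span all
linear forms. Put $r(T):=\dim\operatorname{span}\{\ell_i:i\in T\}$, and
define $\rho(\ell)$ and closed sets as before. The columns of a generator
matrix of a code $C$ form a system with coefficients in $\Fq$. It has the
same function $r$ as $C$, and $v\mapsto\ell(v)$ is a bijection from $V$
to $C$.

For a finitely supported $h\colon V\times\Fb^n\to[0,\infty)$ and for
$x\in\Fq^n$, let
$$
h^*(x):=\max_{b\in\Fb^n}\ \E_{v\in V}\,h\big(v,b+x\odot\ell(v)\big).
$$
For $p>1$, let $B_p(\ell)$ be the least $B$ such that
\begin{equation}\label{eq:max}
\sum_{x\in\Fq^n}h^*(x)^p\le B\cdot\E_{v\in V}\sum_y h(v,y)^p
\qquad\text{for all }h.
\end{equation}

\begin{lemma}\label{lem:dual}
If $\ell$ is the system of a code $C$ and $p=1+1/(\alpha-1)$, then
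$\Lambda_\alpha(C)\le\log B_p(\ell)$.
\end{lemma}

\begin{proof}
Fix $f$, let $\sigma$ be the left-hand side of (\ref{eq:loss}), and let
$h(v,y):=\Pr(g_{\ell(v)}(A)=y)^{\alpha-1}$. Then
$\E_v\sum_yh(v,y)^p=\sigma$. By H\"older's inequality,
$$
\sigma=\sum_x\Pr(A=x)\,\E_v\,h\big(v,f(x)+x\odot\ell(v)\big)
\le\cp_\alpha(A)^{1/\alpha}\big(B_p(\ell)\,\sigma\big)^{1/p}.
$$
Hence $\sigma\le B_p(\ell)^{\alpha-1}\cp_\alpha(A)$, and
$\cp_\alpha(A)=q^{-n(\alpha-1)}$.
\end{proof}

Suppose that $\ell$ has coefficients in $\Fq$, and let $T\ne\emptyset,[n]$ be
closed. After an $\Fq$-linear change of variables, which does not affect
$B_p$, we may write $u=(u',u'')$, where the variables $u'$ are a basis for
the span of the $\ell_i$, $i\in T$. This gives two systems,
$$
\ell|T:=\big(\ell_i(u')\big)_{i\in T}\qquad\text{and}\qquad
\ell/T:=\big(\ell_i(0,u'')\big)_{i\notin T}.
$$
In the second, a set $U\subseteq[n]\setminus T$ has rank $r(T\cup U)-r(T)$.

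\begin{lemma}\label{lem:formal}
The constant $B_p(\ell)$ does not increase with $p$, and it does not decrease
when more forms are appended to $\ell$. In the situation just described,
$$
B_p(\ell)\le B_p(\ell|T)\cdot B_p(\ell/T).
$$
\end{lemma}

\begin{proof}
For $a\ge1$ we have $(h^*)^a\le(h^a)^*$, so $B_{ap}\le B_p$. For the second
assertion, let the function $h$ be supported where the new coordinates of $y$
are $0$, and keep in (\ref{eq:max}) only those $x$ whose new coordinates
are~$0$.

For the last assertion, split $v$ as we split $u$, and split $x,y,b$
according to $T$ and its complement. Let $G_{x''}(v',y')$ be the value at
$x''$ of the maximal function, with respect to $\ell/T$, of
$(v'',y'')\mapsto h(v,y)$. For fixed $v'$, the terms $x_i\ell_i(v',0)$ with
$i\notin T$ can be absorbed into $b''$. Averaging first over $v''$ and then
over $v'$ therefore gives $h^*(x',x'')\le G_{x''}^*(x')$, where the last star
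refers to $\ell|T$. Hence
\begin{align*}
\sum_xh^*(x)^p&\le B_p(\ell|T)\,\E_{v'}\sum_{y'}\sum_{x''}G_{x''}(v',y')^p\\
&\le B_p(\ell|T)\,B_p(\ell/T)\,\E_v\sum_yh(v,y)^p.\qedhere
\end{align*}
\end{proof}

For $0<\delta\le1$, call a system {\it $\delta$-balanced} if
$$
\frac dn\,|F|\le(1-\delta)\,r(F)\qquad\text{for every closed }F\ne[n].
$$
All our upper bounds will follow from the next proposition.

\begin{proposition}\label{prop:max}
Let $\ell$ be a system of $n$ forms in $d$ variables, and let $p=1+n/d$. If
$d=1$, then $B_p(\ell)\le(2-1/q)^n$. If $\ell$ is $\delta$-balanced, then
$B_p(\ell)\le(2-1/q)^n(e/\delta)^n$.
\end{proposition}

\section{Proof of Proposition \ref{prop:max}}

Dimensions in this section are over $\Fb$. For $\gamma\in\N^n$, write
$\ell^\gamma:=\prod_i\ell_i^{\gamma_i}$ and $|\gamma|:=\sum_i\gamma_i$. Let
$\one:=(1,\ldots,1)$, and compare vectors coordinatewise.

We use two standard facts. First, in $a$ variables, the ideal of polynomials
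vanishing to order at least $m(z)$ at each of finitely many points $z$ has
codimension $\sum_z\binom{m(z)+a-1}{a}$, by the Chinese remainder theorem.
Second, for an ideal $I$, let $\tp(I)$ be the span of the top-degree
homogeneous parts of its elements. This is a homogeneous ideal, and each of
its nonzero homogeneous elements is the top part of an element of $I$.
Filtering by degree shows that $I$ and $\tp(I)$ have the same codimension.

\begin{lemma}\label{lem:interp}
Let $m\colon V\times\Fb^n\to\N$ be finitely supported, with maximum $m_0$.
For each $x\in\Fq^n$, choose $b(x)\in\Fb^n$ and put
$m_x(v):=m(v,b(x)+x\odot\ell(v))$. Then there are quotients $S_x$ of $R$ by
homogeneous ideals such that
$$
\dim S_x=\sum_{v\in V}\binom{m_x(v)+d-1}{d},\qquad
\ell_i^{qm_0}S_x=0\quad\text{for all }i,
$$
and
\begin{equation}\label{eq:interp}
\sum_z\binom{m(z)+n+d-1}{n+d}\ \ge\ \sum_{x\in\Fq^n}\sum_{\beta\in\N^n}
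\dim\big(\ell^{(2q-1)\beta+(q-1)\one}S_x\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $I\subseteq R[y]=R[y_1,\ldots,y_n]$ be the ideal of polynomials vanishing
to order at least $m(z)$ at every $z$. Its codimension is the left-hand side
of (\ref{eq:interp}). Let $I_x\subseteq R$ be the ideal of polynomials
vanishing to order at least $m_x(v)$ at every $v\in V$. Then
$S_x:=R/\tp(I_x)$ has the stated dimension. If $\ell_i=\sum_jc_ju_j$, the
polynomial $\tilde\ell_i:=\sum_jc_j^q(u_j^q-u_j)$ vanishes on $V$ and has top
part $\ell_i^q$. In particular, $\ell_i^{qm_0}\in\tp(I_x)$.

Define $R$-linear maps $D_{x,\beta}\colon R[y]\to R$ by the expansion
$$
P(u,x\odot\ell(u)+\eta)=\sum_{\beta\in\N^n}(D_{x,\beta}P)(u)\,\eta^\beta,
$$
and let
$$
\Phi\colon R[y]\to\bigoplus_{x,\beta}S_x,\qquad
\Phi(P):=\big(\ell^{q\beta}D_{x,\beta}P\big)_{x,\beta}.
$$
We bound the rank of $\Phi$ from both sides.

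We claim that $\Phi$ vanishes on $\tp(I)$. Let $P$, of degree $a$, be the top
part of $\tilde P\in I$, and let $Q\in R$ be the coefficient of $\eta^\beta$
in $\tilde P(u,b(x)+x\odot\ell(u)+\eta)$. The latter polynomial vanishes to
order at least $m_x(v)$ at $(u,\eta)=(v,0)$. So $Q$ vanishes to order at
least $m_x(v)-|\beta|$ at each $v\in V$, and therefore
$\tilde\ell^\beta Q\in I_x$. Also, $\deg Q\le a-|\beta|$, and the part of $Q$
of degree $a-|\beta|$ is $D_{x,\beta}P$. Thus $\ell^{q\beta}D_{x,\beta}P$ is
either zero or the top part of $\tilde\ell^\beta Q$. This proves the claim,
and so the rank of $\Phi$ is at most the left-hand side of (\ref{eq:interp}).

For the lower bound, consider the interpolation polynomials
$$
P_{x,\beta}:=\prod_{i=1}^n\bigg((y_i-x_i\ell_i)^{\beta_i}
\prod_{c\in\Fq\setminus\{x_i\}}(y_i-c\,\ell_i)^{\beta_i+1}\bigg).
$$
After the substitution $y=x'\odot\ell+\eta$ with $x'\in\Fq^n$, the $i$th
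factor is divisible by $\eta_i^{\beta_i}$, and even by $\eta_i^{\beta_i+1}$
if $x_i'\ne x_i$. Hence $D_{x',\beta'}P_{x,\beta}=0$ whenever
$|\beta'|\le|\beta|$ and $(x',\beta')\ne(x,\beta)$. Since the product of the
nonzero elements of $\Fq$ is $-1$, we also have
$$
D_{x,\beta}P_{x,\beta}=\pm\,\ell^{(q-1)(\beta+\one)}.
$$
List the pairs $(x,\beta)$ in order of nondecreasing $|\beta|$. As $Q$ ranges
over $R$, the components of $\Phi(QP_{x,\beta})$ preceding $(x,\beta)$
vanish, while the component $(x,\beta)$ ranges over
$\ell^{(2q-1)\beta+(q-1)\one}S_x$. By this triangularity, the rank of $\Phi$
is at least the right-hand side of (\ref{eq:interp}).
\end{proof}

To use (\ref{eq:interp}), we must show that a large quotient of $R$ cannot be
nearly annihilated by too many of the products $\ell^\gamma$. Let
$w(\gamma):=\prod_i(\gamma_i+1)$. For $\tau>0$, let $J_\tau\subseteq R$ be
the span of all $\ell^\gamma$ with $w(\gamma)\ge\tau$. It is an ideal,
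because the $\ell_i$ generate $R$ and $w$ is increasing.

\begin{lemma}\label{lem:colength}
If $\ell$ is $\delta$-balanced, then as $\tau\to\infty$,
$$
\dim R/J_\tau\le(\kappa+o(1))\,\tau^{d/n},\qquad\text{where }
\kappa:=\frac{(n/\delta)^d}{d!}.
$$
\end{lemma}

\begin{proof}
For a closed set $F$, an integer $t\ge1$ and a real $\tau>0$, let
$S(F,t,\tau)$ be the quotient of $R$ by the ideal generated by the $\ell_i$
with $i\in F$ and by the products
$$
\prod_{i\notin F}\ell_i^{\gamma_i}\qquad\text{with}\qquad
\prod_{i\notin F}(\gamma_i+t)\ge\tau.
$$
Its dimension $\lambda(F,t,\tau)$ is finite, as each $\ell_i$ is nilpotent in
it. We have to bound $\lambda(\emptyset,1,\tau)$. Note that
$\lambda([n],t,\tau)$ is $1$ if $\tau>1$, and $0$ otherwise.

Let $F\ne[n]$, $S=S(F,t,\tau)$ and $\pi=\prod_{i\notin F}\ell_i$. The corank
of a product of linear operators is at most the sum of their coranks, so
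$$
\dim S\le\dim\pi S+\sum_{i\notin F}\dim S/\ell_iS.
$$
Multiplication by $\pi$ maps $S(F,t+1,\tau)$ onto $\pi S$. Let $F^i$ be the
smallest closed set containing $F\cup\{i\}$. Using only the relations whose
exponents vanish on $F^i\setminus F$, we see that $S/\ell_iS$ is a quotient
of $S(F^i,t,\tau t^{-|F^i\setminus F|})$. Since $\lambda(F,t,\tau)=0$ for
large $t$, iteration in $t$ gives
$$
\lambda(F,t,\tau)\le\sum_{t'\ge t}\sum_{i\notin F}
\lambda\big(F^i,t',\tau\,(t')^{-|F^i\setminus F|}\big).
$$
Each application of this inequality raises the rank of the closed set by one.
After $d$ applications we get
\begin{equation}\label{eq:flags}
\dim R/J_\tau\le\sum_{(i_1,\ldots,i_d)}
\#\Big\{t\in\mathbb{Z}^d:1\le t_1\le\cdots\le t_d,\
\prod_jt_j^{n_j}<\tau\Big\}.
\end{equation}
Here the sum is over the at most $n^d$ tuples for which
$\ell_{i_1},\ldots,\ell_{i_d}$ are independent, $F_j$ is the smallest closed
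set containing $i_1,\ldots,i_j$, and $n_j:=|F_j\setminus F_{j-1}|$.

Fix one such tuple. Since $\sum_jn_j=n$, its term in (\ref{eq:flags}) counts
the integer points of $\tau^{1/n}\Omega$, where
$$
\Omega:=\Big\{s\in\mathbb{R}^d:0<s_1\le\cdots\le s_d,\
\prod_js_j^{n_j}<1\Big\}.
$$
In the variables $s_d$ and $a_j:=s_j/s_{j+1}\in(0,1]$, $j<d$, the Jacobian is
$s_d^{d-1}\prod_ja_j^{j-1}$ and the constraint is
$s_d^n\prod_ja_j^{|F_j|}<1$. Integrating first over $s_d$, and using
$j-\frac dn|F_j|\ge\delta j$, we find
$$
\vol(\Omega)=\frac1d\prod_{j=1}^{d-1}\frac1{j-\frac dn|F_j|}
\le\frac1{d!\,\delta^{d}}.
$$

It remains to show that $b\Omega$ has at most $(\vol(\Omega)+o(1))b^d$
integer points as $b\to\infty$. This needs an argument, because $\Omega$ may
be unbounded. Fix $L>1$. The set $\Omega\cap\{s_d\le L\}$ is bounded and
Jordan measurable, so the estimate holds for the points with $t_d\le Lb$. To
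each remaining point $t$, attach the simplex
$\{t-\theta:1>\theta_1>\cdots>\theta_d>0\}$. These simplices are disjoint,
have volume $1/d!$, and lie in $b\Omega$. So for $b\ge1$ there are at most
$d!\,b^d\vol(\Omega\cap\{s_d>L-1\})$ remaining points. The last volume tends
to $0$ as $L\to\infty$.
\end{proof}

\begin{lemma}\label{lem:theta}
Let $S$ be a quotient of $R$ by a homogeneous ideal, with $\dim S=s<\infty$.
Suppose that $d=1$ and $c:=1/(n+1)!$, or that $\ell$ is $\delta$-balanced and
$c:=\frac d{n+d}\kappa^{-n/d}$. Then
$$
\Theta(S):=\sum_{\gamma\in\N^n}\dim(\ell^\gamma S)\ge(c-o(1))\,s^{1+n/d}
$$
as $s\to\infty$, uniformly in $S$.
\end{lemma}

\begin{proof}
In the first case, $S=\Fb[u]/(u^s)$, and
$$
\Theta(S)=\sum_\gamma\max(s-|\gamma|,0)=\binom{s+n}{n+1}\ge c\,s^{n+1}.
$$

In the second case, list the finitely many $\gamma$ with $\ell^\gamma\ne0$ in
$S$ in order of nonincreasing $w(\gamma)$. Let $\Gamma$ consist of those
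$\gamma$ for which $\ell^\gamma$ is not in the span of its predecessors in
$S$. The elements $\ell^\gamma$, $\gamma\in\Gamma$, are independent, and
those with $w(\gamma)\ge\tau$ span the image of $J_\tau$. Therefore
$$
\#\{\gamma\in\Gamma:w(\gamma)\ge\tau\}\ge s-\dim R/J_\tau.
$$
The space $\ell^\beta S$ contains $\ell^\gamma$ whenever $\beta\le\gamma$,
and for a given $\gamma$ there are $w(\gamma)$ such $\beta$. Hence, with
$\tau_0:=(s/\kappa)^{n/d}$,
$$
\Theta(S)\ge\sum_{\gamma\in\Gamma}w(\gamma)
\ge\int_0^{\tau_0}\big(s-\dim R/J_\tau\big)\,d\tau
\ge\Big(1-\frac n{n+d}-o(1)\Big)s\,\tau_0,
$$
where the last step is Lemma \ref{lem:colength}.
\end{proof}

We can now prove Proposition \ref{prop:max}. Fix $h$, and let $b(x)$ attain
the maximum defining $h^*(x)$. Apply Lemma \ref{lem:interp} with
$m:=\lceil Mh^{1/d}\rceil$, where $M\to\infty$ and everything else is fixed.
The left-hand side of (\ref{eq:interp}) is
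$$
\frac{M^{n+d}}{(n+d)!}\sum_zh(z)^p+o(M^{n+d}),
$$
and $\dim S_x=M^dq^dh^*(x)/d!+o(M^d)$.

The function $\gamma\mapsto\dim(\ell^\gamma S_x)$ is nonincreasing. Tiling
$\{\gamma\ge(q-1)\one\}$ by cubes of side $2q-1$, we get
$$
\sum_\beta\dim\big(\ell^{(2q-1)\beta+(q-1)\one}S_x\big)\ge
\frac1{(2q-1)^n}\sum_{\gamma\ge(q-1)\one}\dim(\ell^\gamma S_x).
$$
The last sum is $\Theta(S_x)-O(M^{n+d-1})$. Indeed, since
$\ell_i^{qm_0}S_x=0$, it omits only $O(M^{n-1})$ nonzero terms, each of size
$O(M^d)$. Apply Lemma \ref{lem:theta} to every $x$ with $h^*(x)>0$, divide
(\ref{eq:interp}) by $M^{n+d}$, and pass to the limit. This yields
$$
\frac1{(n+d)!}\sum_zh(z)^p\ge
\frac{c\,q^{n+d}}{(2q-1)^n(d!)^p}\sum_xh^*(x)^p,
$$
that is,
$$
B_p(\ell)\le\left(2-\frac1q\right)^n\cdot\frac{(d!)^p}{c\,(n+d)!}.
$$
In the case $d=1$, the last factor is $1$. In the $\delta$-balanced case, it
is
$$
\left(\frac n\delta\right)^n\frac{(d-1)!}{(n+d-1)!}
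\le\frac{(n/\delta)^n}{n!}\le\left(\frac e\delta\right)^n,
$$
and the proposition is proved.\qed

\section{Proof of the upper bounds in Theorems
\ref{thm:main}--\ref{thm:chain}}\label{sec:upper}

By Lemma \ref{lem:dual}, it suffices to bound $B_p(\ell)$ for the system
$\ell$ of the code.

For Theorem \ref{thm:mds}, every closed $F\ne[n]$ has $|F|=r(F)$. So $\ell$
is $(1-d/n)$-balanced, and Proposition \ref{prop:max} applies directly.

For Theorem \ref{thm:chain}, we use induction on $d$. The case $d=1$ follows
from Proposition \ref{prop:max} and monotonicity in $p$. For $d>1$, apply
Lemma \ref{lem:formal} with $T=F_{d-1}$. The system $\ell/T$ consists of
$n-|T|\le t$ forms in one variable, so $B_{1+t}(\ell/T)\le(2-1/q)^{n-|T|}$.
The induction hypothesis gives $B_{1+t}(\ell|T)\le(2-1/q)^{|T|}$.

For Theorem \ref{thm:main}, fix $0\le\eps<1$. Put $a(n):=3n$ if $\eps=0$, and
$a(n):=17/\eps$ otherwise. Since $1/(1-\eps)\ge1+\eps$, parts (a) and (b)
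follow once we show that every system $\ell$ of $n$ forms with coefficients
in $\Fq$ satisfies
\begin{equation}\label{eq:claim}
B_p(\ell)\le a(n)^{2n}\qquad\text{for all }\ p\ge1+\frac{1+\eps}{\rho(\ell)}.
\end{equation}
We use induction on $n$, and write $\rho=\rho(\ell)$.

Suppose first that $r(T)=\rho|T|$ for some $T\ne\emptyset,[n]$. By the
minimality of $\rho$, the set $T$ is closed and $\rho(\ell|T)\ge\rho$. Also
$\rho(\ell/T)\ge\rho$, because $r(T\cup U)-r(T)\ge\rho|U|$ for $U$ disjoint
from $T$. As $a(\cdot)$ is nondecreasing, (\ref{eq:claim}) follows from Lemma
\ref{lem:formal} and the induction hypothesis.

Suppose now that there is no such $T$, which includes the case $n=1$. Then
$\rho=d/n$, and $n\,r(F)-d|F|$ is a positive integer for every
$F\ne\emptyset,[n]$. For such $F$,
$$
\frac dn|F|\le r(F)-\frac1n\le\Big(1-\frac1{n^2}\Big)r(F).
$$
So $\ell$ is $n^{-2}$-balanced, and Proposition \ref{prop:max} gives
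$$
B_{1+1/\rho}(\ell)\le(2en^2)^n\le(3n)^{2n}.
$$
This proves (\ref{eq:claim}) if $\eps n<1$, and in particular if $\eps=0$.

If $\eps n\ge1$, let $n':=\lfloor\eps n\rfloor\ge\eps n/2$. Append $n'$ forms
to $\ell$, one at a time, choosing each outside all proper subspaces spanned
by earlier forms. This is possible because $\Fb$ is infinite. Let $F$ be a
closed proper subset of $[n+n']$, and suppose that it contains $j$ new forms.
Since $r(F)<d$, each of them raises the rank, and so
$$
r(F)=r(F\cap[n])+j\ge\frac dn|F\cap[n]|+j\ge\frac dn|F|.
$$
The enlarged system is therefore $\delta$-balanced with
$\delta=n'/(n+n')\ge\eps/3$. We have $p\ge1+(n+n')/d$, so Lemma
\ref{lem:formal} and Proposition \ref{prop:max} give
$$
B_p(\ell)\le(6e/\eps)^{n+n'}\le(17/\eps)^{2n}.
$$
This completes the induction.\qed

\section{Proof of the lower bounds and of Proposition \ref{prop:all}}

Let $N_k(x)$ be the number of $x'$ with $g_k(x')=g_k(x)$. Then
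$$
\cp_\alpha(g_k(A))=\E_x\big(N_k(x)/q^n\big)^{\alpha-1},
$$
and hence every $f$ satisfies
\begin{equation}\label{eq:fibre}
2^{(\alpha-1)\Lambda_\alpha(C)}\ge\E_{k\in C}\,\E_x\,N_k(x)^{\alpha-1}.
\end{equation}

For Theorem \ref{thm:main}(c), take $f=0$ and a nonempty $T$ with
$r(T)=\rho|T|$. A fraction $q^{-r(T)}$ of the $k\in C$ vanish on $T$, and for
these $N_k\ge q^{|T|}$. By (\ref{eq:fibre}),
$\Lambda_\alpha(C)\ge|T|\big(1-\frac\rho{\alpha-1}\big)\log q$.

For the lower bound in Theorem \ref{thm:mds}, pick $k\in C$ and take
$f(x)=-k\odot x$. Then $N_k=q^n$, so the right-hand side of (\ref{eq:fibre})
is at least $q^{n(\alpha-1)}/|C|$.

For the equality in Theorem \ref{thm:chain}, take $f=0$. If $k$ vanishes on
exactly $j$ of the $d=n/t$ blocks, then $N_k^{1/t}=q^j$. The blocks vanish
independently with probability $1/q$, so the average of $N_k^{1/t}$ is
$(2-1/q)^{n/t}$, as required.

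Finally, we prove Proposition \ref{prop:all}. The idea, familiar from Feige's
example in parallel repetition \cite{Fe}, is to use some coordinates of $x$
as a guess for other coordinates of $k$. Choose $U\subseteq[n]\setminus T$
with $|U|=r(T)$, and a bijection $\varphi$ from $\Fq^U$ to the projection of
$C$ onto $T$. Define
$$
f_i(x):=\begin{cases}-\varphi(x_U)_i\,x_i&\text{if }i\in T,\\
0&\text{otherwise}.\end{cases}
$$
For each $k\in C$, a fraction $q^{-r(T)}$ of all $x$ satisfy
$\varphi(x_U)=k_T$. For these $x$, changing $x_T$ does not change $g_k(x)$,
and so $N_k(x)\ge q^{|T|}$. Thus
$\cp_\alpha(g_k(A))\ge q^{-r(T)}q^{(|T|-n)(\alpha-1)}$, which is the
assertion.\qed

\begin{remark}
The proof of Lemma \ref{lem:dual} uses the uniformity of $A$ only in its last
step. All the upper bounds therefore hold for an arbitrary distribution of
$A$, with $q^n$ replaced by $2^{H_\alpha(A)}$ in (\ref{eq:loss}) and
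(\ref{eq:avg}). Also, if $\rho(C)=d/n$, then (\ref{eq:claim}) applied to an
indicator function gives the bound $c\,s^{(n+d)/d}$ of \cite{EE,DDL}, with
$c=(3n)^{-2n}$, from the $q^n$ directions $\{(k,k\odot x):k\in C\}$ alone.

The orders in Theorems \ref{thm:main} and \ref{thm:mds} are optimal, but we
make no such claim for the constants. We do not know whether
$\Lambda_{1+\rho(C)}(C)\le n\log(2-1/q)$ for every code.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BCCT} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, {\em The
Brascamp--Lieb inequalities: finiteness, structure and extremals}, Geom.
Funct. Anal., 17, pp. 1343--1415, 2008.

\bibitem{BC} B.~Bukh and T.-W.~Chao, {\em Sharp density bounds on the finite
field Kakeya problem}, Discrete Analysis, 2021; arXiv:2108.00074.

\bibitem{Dh} M.~Dhar, {\em Maximal and $(m,\epsilon)$-Kakeya bounds over
$\mathbb{Z}/N\mathbb{Z}$ for general $N$}, arXiv:2209.11443.

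\bibitem{DDL} M.~Dhar, Z.~Dvir, and B.~Lund, {\em Simple proofs for
Furstenberg sets over finite fields}, arXiv:1909.03180.

\bibitem{DKSS} Z.~Dvir, S.~Kopparty, S.~Saraf, and M.~Sudan, {\em Extensions
to the method of multiplicities, with applications to Kakeya sets and
mergers}, SIAM J. Comput., 42, pp. 2305--2328, 2013.

\bibitem{EE} J.~S.~Ellenberg and D.~Erman, {\em Furstenberg sets and
Furstenberg schemes over finite fields}, arXiv:1502.03736.

\bibitem{EOT} J.~S.~Ellenberg, R.~Oberlin, and T.~Tao, {\em The Kakeya set
and maximal conjectures for algebraic varieties over finite fields},
Mathematika, 56, pp. 1--25, 2010; arXiv:0903.1879.

\bibitem{Fe} U.~Feige, {\em On the success probability of the two provers in
one-round proof systems}, in Proc. 6th Structure in Complexity Theory
Conference, pp. 116--123, 1991.

\bibitem{LZ} B.~Lund and T.~Zhang, {\em A combinatorial approach to
point-flat incidences over finite fields}, arXiv:2609.33365.

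\bibitem{SZ} Y.~Shany and R.~Zamir, {\em A lower bound on the average entropy
of a function determined up to a diagonal linear map on $\mathbb{F}_q^n$},
arXiv:1105.3793.

\end{thebibliography}
\end{document}
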